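\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\usepackage[colorlinks,linkcolor=cyan,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ep}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Prob}{\mathbb P}
\newcommand{\Tor}{\mathbb T}
\newcommand{\C}{\mathcal C}
\newcommand{\G}{\mathcal G}
\newcommand{\ee}{\mathsf e}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}
\begin{center}
{\Large\bf Anchored Sampling in the Optimal Number of Rounds,\\[2pt]
with Batch Size Independent of the Dimension}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

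\begin{abstract}
Anchored algorithms sample a nonsmooth target through a smoothed reference potential, which they estimate in each round from a batch of function values. We determine how many rounds are needed. For a density proportional to $\exp(-m\|x-x_0\|^2/2-g(x))$, with $g$ convex and $K$-Lipschitz, the answer is $(K^2/m)^{1/3}$ up to logarithms. Our algorithm uses only values of $g$, needs no warm start, and allows convex constraints. Neither its number of rounds nor its batch size depends on the dimension. The lower bound holds even when subgradients are available. The proof shows that a Gaussian smoothed anchor has dimension free error under the target, and that restricting this anchor to a random sphere of bounded dimension preserves the sampling problem and, up to a small defect, its convexity.
\end{abstract}

\section{Introduction}

Many posterior distributions have the form
\begin{equation}\label{eq:target}
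\pi_\star(dx)\propto e^{-U(x)}\mathbf 1_{\C}(x)\,dx,\qquad
U(x)=\frac m2\|x-x_0\|^2+g(x),\qquad x\in\R^d,
\end{equation}
where $\C$ is convex and $g$ is convex and $K$-Lipschitz, but not differentiable. Examples include Gaussian priors combined with hinge or quantile losses, or with $\ell_1$ or total variation penalties.

\emph{Anchored Langevin dynamics} \cite{GNZZ} handles such targets by following a smooth reference potential $U_0$, the anchor, and compensating with the factor $e^{U-U_0}$. Tu, Wang, Wang, Zhang and Zhu \cite{TWWZZ} added the constraint and obtained \emph{reflected anchored Langevin Monte Carlo} (RALMC). When the anchor is a Gaussian smoothing, every iteration of RALMC evaluates $g$ at a batch of points. The evaluations within a batch can be made simultaneously, whereas the iterations are sequential. Their analysis also allows a general smooth strongly convex part and a weakly convex $g$. Under a smallness condition on $g$, it gives Wasserstein accuracy $\ep$ after $\widetilde{\mathcal O}(\ep^{-4})$ iterations, with a constant that grows with $d$ and batches that grow like $d^2$. This raises two questions. How many iterations does any algorithm of this kind need? Must the batches grow with the dimension?

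Without constraints, Gopi, Lee and Liu \cite{GLL} sample \eqref{eq:target} with $\widetilde{\mathcal O}(K^2/m)$ sequential values of $g$. See \cite{FYC,CCDR} for related proximal samplers, and \cite{STR} for smoothing followed by a final rejection step. For smooth targets with condition number $\kappa$, accelerated samplers reach a $\sqrt\kappa$ dependence \cite{CCLZ}. Applied to a smoothing of \eqref{eq:target}, this corresponds to at best $(K^2/m)^{1/2}$ steps. Parallel samplers for smooth targets are studied in \cite{ACV,GZ,Dog}, with batches that grow with $d$. We know of no earlier bound for \eqref{eq:target} that is below $(K^2/m)^{1/2}$ rounds uniformly in $d$.

In convex optimization, Gaussian smoothing is known to reduce the number of rounds \cite{BJLLS,Ball,ReSQue}. There, however, function values cannot replace gradients at a cost independent of $d$. Even minimizing a linear function over a ball to fixed relative accuracy takes order $d$ values.

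This paper answers both questions. It establishes the following.
\begin{itemize}
\item The target \eqref{eq:target} can be sampled to total variation error $\ep$ in $\mathcal O(Q^{1/3}\log^6(Q/\ep))$ rounds of $(Q/\ep)^{\mathcal O(1)}$ function values (Theorem~\ref{thm:main}). Here $Q=2+K^2/m$ without constraints, and a constraint adds the boundary mass of the target to $K$.
\item The exponent $1/3$ is optimal, even with subgradient queries. Reaching it from function values requires batches of size about $Q^{2/3}$ or more (Theorem~\ref{thm:lower}).
\item Under the target, the error of a Gaussian smoothed anchor is dimension free (Lemma~\ref{lem:anchor}). By contrast, the uniform bound used in \cite{TWWZZ} contains a factor $\sqrt d$.
\item Sampling from the anchor reduces to a strongly log concave problem whose dimension is polynomial in $Q/\ep$ (Theorem~\ref{thm:reduce}). The reduction is drawn without looking at $g$, and it changes $Q$ only by a logarithm. This is what makes the batch size independent of $d$.
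\end{itemize}

\subsection*{Notations}
\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix, and $\TV$ is the total variation distance.
\item $\gamma_d=\mathcal N(0,I_d)$, and $\xi$ is a fresh standard Gaussian vector of the appropriate dimension.
\item For a Lipschitz function $h$ on $\R^d$, $\pi_h$ is the probability measure proportional to $e^{-h}\gamma_d$. Without a subscript, $\pi$ is the usual constant.
\item $\G_d(L)$ is the set of $L$-Lipschitz $g:\R^d\to\R$ for which $g+\|\cdot\|^2/4$ is convex. We always take $L\geq2$.
\item $C,c>0$ are absolute constants that may change from line to line. Numbered constants stay fixed, and $\widetilde{\mathcal O}$ hides logarithmic factors.
\end{itemize}

\section{Main Results}

\begin{assumption}\label{ass}
In \eqref{eq:target}, $m>0$, the function $g:\R^d\to\R$ is convex and $K$-Lipschitz, and $\C$ is closed and convex with nonempty interior. The number $P\geq0$ satisfies
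\begin{equation}\label{eq:P}
\int_{\dist(x,\C)\leq t}e^{-U(x)}dx\leq e^{Pt}\int_{\C}e^{-U(x)}dx\qquad\text{for all }t\geq0.
\end{equation}
We put $Q:=2+(K+P)^2/m$.
\end{assumption}

For $\C=\R^d$ we take $P=0$. In general, the left side of \eqref{eq:P} is log concave in $t$ by Pr\'ekopa's theorem. The least admissible $P$ is therefore the integral of the target density over $\partial\C$.

An algorithm is given $m,x_0,K,P$. A \emph{query} at $x\in\R^d$ returns $g(x)$ and $\dist(x,\C)$. A \emph{round} is a batch of queries chosen using the answers from earlier rounds. We work with exact real arithmetic, and count an elementary function evaluation or a scalar uniform or Gaussian draw as one operation.

\subsection{Round complexity}

\begin{theorem}[Upper bound]\label{thm:main}
Under Assumption~\ref{ass}, for every $\ep\in(0,1/2)$ there is a randomized algorithm whose output $X$ satisfies $\TV(\Law(X),\pi_\star)\leq\ep$ and which uses at most
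$$
CQ^{1/3}\log^6(Q/\ep)\ \text{ rounds},\qquad (Q/\ep)^C\ \text{ queries per round},
$$
and $d\,(Q/\ep)^C$ other operations.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The next theorem shows that the number of rounds cannot be improved beyond logarithms. Part (i) is deduced from the optimization lower bound of \cite{BJLLS}. Part (ii) is the standard argument with a hidden linear function.

\begin{theorem}[Lower bounds]\label{thm:lower}
Fix $A\geq1$, let $Q$ be sufficiently large in terms of $A$, and let $d\geq Q$. Consider a randomized algorithm with total variation error at most $1/4$ on every instance of Assumption~\ref{ass} with $\C=\R^d$ and $2+K^2/m\leq Q$.
\begin{itemize}
\item[(i)] If it makes at most $Q^A$ queries per round, it needs at least $Q^{1/3}/\log^2Q$ rounds. This holds even if every query also returns a subgradient.
\item[(ii)] If it uses only values, it needs at least $Q/100$ queries in total.
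\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

In the rest of this section we rescale so that $m=1$ and $x_0=0$, and develop the ingredients of Theorem~\ref{thm:main}.

\subsection{Gaussian smoothing reference potential}

We use the form of Gaussian smoothing that preserves $\gamma_d$:
$$
M_\mu g(x):=\E\,g\bigl(\sqrt{1-\mu^2}\,x+\mu\xi\bigr),\qquad0<\mu\leq1.
$$
A uniform error bound would call for $\mu$ of order $1/(L\sqrt d)$. Part (iii) below shows that $\mu=1/L$ is enough under the target. Its proof adapts the rotation argument of Maurey and Pisier \cite{Pis}.

\begin{lemma}\label{lem:anchor}
Let $g\in\G_d(L)$ and $h=M_\mu g$.
\begin{itemize}
\item[(i)] The function $h$ belongs to $\G_d(L)$, and it is convex if $g$ is. All its derivatives of positive order are bounded, and $\|\nabla^2h\|\leq L/\mu$.
\item[(ii)] With $\mathcal Lh(x)=\Delta h(x)-x\cdot\nabla h(x)$, we have $\int e^{\lambda\mathcal Lh}d\gamma_d\leq e^{\lambda^2L^2/(2\mu^2)}$ for all $\lambda\in\R$.
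\item[(iii)] Both $\int e^{|h-g|}d\pi_g$ and $\int e^{|h-g|}d\pi_h$ are at most $4e^{26\mu^2L^2}$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:anchor}.
\end{proof}

The anchoring factor can therefore be applied once, at the end, by importance resampling.

\begin{lemma}\label{lem:resample}
Let $g\in\G_d(L)$, $h=M_\mu g$ with $\mu\leq1/L$, $\pi_g(S)\geq1/2$, and $\delta\in(0,1/2)$. Given $\lceil C\delta^{-2}\rceil$ independent samples from $\pi_h$ and their membership in $S$, one round of $\delta^{-C}$ values of $g$ suffices to select a sample whose law is within $\delta$ of $\pi_g(\cdot\mid S)$ in total variation. The values may have errors of size $c\delta$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:resample}.
\end{proof}

\subsection{Removing the dimension}

Let $\Xi$ be a $d\times(T+1)$ matrix of independent standard Gaussians. Parametrize the unit sphere $\mathbb S^T$ by the scaled inverse stereographic projection
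$$
\omega(y):=\frac{\bigl(2y/\sqrt T,\ 1-\|y\|^2/T\bigr)}{1+\|y\|^2/T},\qquad y\in\R^T.
$$
For each fixed $y$, the point $\Xi\omega(y)$ has law $\gamma_d$. For $T=1$, these points trace an ellipse of the kind used in elliptical slice sampling \cite{MAM}. Restricting a convex function to a curved surface destroys convexity. The point of the next theorem is that the loss is small once $T$ is polynomial in $L$, however large $d$ is.

\begin{theorem}[Dimension reduction]\label{thm:reduce}
For every $A\geq1$ there is $C_A$ with the following property. Let $g:\R^d\to\R$ be convex and $L$-Lipschitz, let $T\geq3$ satisfy $T/\log T\geq C_AL^4$, and put
$$
h=M_{1/L}g,\qquad\tilde h(y)=h(\Xi\omega(y)).
$$
\begin{itemize}
\item[(i)] If $Y$ has conditional law $\pi_{\tilde h}$ given $\Xi$, then $\TV(\Law(\Xi\omega(Y)),\pi_h)\leq CLT^{-1/4}$.
\item[(ii)] With probability at least $1-C/T$, there is $f\in\G_T(C_AL\sqrt{\log T})$ with $\sup_{\R^T}|f-\tilde h|\leq T^{-A}$.
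\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:reduce}.
\end{proof}

\subsection{Sampling along a path of anchors}

After Theorem~\ref{thm:reduce}, we can afford batches that are polynomial in the dimension. We sample a sequence of increasingly fine anchors, using one source of randomness for all of them. The coupling comes from the identity of Parisi and Sourlas \cite{PS}, proved in \cite{KLP,ADG}; see also \cite{BI}. It expresses a Gibbs law as the one point marginal of a planar random field that minimizes an energy. We need a finite version with an error bound, and give a direct proof of it.

Let $b$ be an integer larger than an absolute constant, $\ell=b^3$, $n=(2\ell^2+1)^2$, and $\Tor=\R^2/\ell\mathbb Z^2$. Let $\ee(z)\in\R^n$ have coordinates
$$
\frac1\ell,\qquad
\frac{\sqrt2}\ell e^{-\pi\|k\|^2/(2\ell^2)}\cos\frac{2\pi k\cdot z}\ell,\qquad
\frac{\sqrt2}\ell e^{-\pi\|k\|^2/(2\ell^2)}\sin\frac{2\pi k\cdot z}\ell,
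$$
with one $k$ from each pair $\pm k$ of nonzero vectors in $\mathbb Z^2\cap[-\ell^2,\ell^2]^2$. For $a\in\R^{n\times d}$, put $\phi_a(z)=a^\top\ee(z)$. Orthogonality and $\|\ee(z)\|\leq2$ give
\begin{equation}\label{eq:phi}
\int_\Tor\|\phi_a(z)\|^2dz\leq\|a\|^2,\qquad\sup_z\|\phi_a(z)\|\leq2\|a\|.
\end{equation}
For a standard Gaussian matrix $\zeta\in\R^{n\times d}$, define
\begin{equation}\label{eq:J}
J_h(a):=\frac12\|a-\zeta\|^2+\int_\Tor h(\phi_a(z))\,dz,\qquad a_h:=\arg\min J_h.
\end{equation}
If $\nabla^2h\succeq-\frac12I$, then $J_h$ is $\frac12$-strongly convex by \eqref{eq:phi}.

\begin{proposition}\label{prop:lift}
Suppose that $h$ is smooth with bounded derivatives of all positive orders, $-\frac12I\preceq\nabla^2h\preceq e^bI$, and $d\leq e^b$. Then
$\TV\bigl(\Law(\phi_{a_h}(0)+e^{-3b}\xi),\pi_h\bigr)\leq e^{-b}$.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:lift}.
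\end{proof}

For $h=M_\mu g$, one batch of values lets us minimize $J_h$ on a ball of radius about $\mu$. By Lemma~\ref{lem:anchor}(iii), halving $\mu$ moves the minimizer by only about $\mu L$. The ratio of these lengths is $L$ at every scale, and ball acceleration turns it into $L^{2/3}$ rounds. Ball acceleration is due to \cite{BJLLS,Ball}, building on \cite{MS}. We prove a variant that needs no exact gradients.

\begin{lemma}\label{lem:ball}
There is an absolute constant $C_2$ with the following property. Let $J$ be $\frac12$-strongly convex with $e^b$-Lipschitz gradient, let $e^{-b}\leq r\leq R\leq e^b$, and suppose that a point with $J-\min J\leq R^2$ is given. A \emph{ball call} takes points $y,\bar x$ and $\lambda\geq e^{-3b}$, and returns a point within $e^{-C_2b}$ of the minimizer of $J+\|\cdot-y\|^2/(2\lambda)$ on the ball of radius $r$ about $\bar x$. Then $Cb^2(R/r)^{2/3}$ ball calls suffice to find a point within $e^{-4b}$ of the minimizer of $J$.
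\end{lemma}
\begin{proof}
See Appendix~\ref{app:ball}.
\end{proof}

\begin{proposition}\label{prop:low}
There is an absolute constant $A_0$ with the following property. Let $g\in\G_d(L)$, $\delta\in(0,1/2)$, and $W=dL/\delta$. Suppose that each query returns $g$ with error at most $W^{-A_0}$, the error depending only on the query point and on fresh randomness. Then $\pi_g$ can be sampled to total variation error $\delta$ in $CL^{2/3}\log^{16/3}W$ rounds, with $W^C$ queries and operations.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:low}.
\end{proof}

The algorithm of Theorem~\ref{thm:main} now has four steps. Add a distance penalty to $g$ and form its anchor $h$. Draw $\Xi$. Sample $Y$ from the reduced problem by Proposition~\ref{prop:low}. Finally, resample among independent copies of $\Xi\omega(Y)$, which removes both the smoothing and the penalty.

\section{Conclusion}

For convex Lipschitz perturbations of a Gaussian in high dimension, $Q^{1/3}$ rounds of polynomially many function values are necessary and sufficient, up to logarithms. The batches need not grow with the dimension. This is a statement about oracle complexity: the exponent in our batch size is large, and we have not optimized it. Theorem~\ref{thm:lower} shows that batches of $N\leq Q^A$ values require about $Q/N+Q^{1/3}$ rounds. Whether this is attainable for every $N$ remains open.

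\appendix
\section{Technical Proofs}

\subsection{Proof of Lemma~\ref{lem:anchor}}\label{app:anchor}

\emph{(i)} Put $\sigma=\sqrt{1-\mu^2}$. The Lipschitz and convexity properties pass through the average. Gaussian integration by parts gives
$$
\nabla h(x)=\sigma\,\E\nabla g(\sigma x+\mu\xi),\qquad
\nabla^2h(x)=\frac{\sigma^2}\mu\E\bigl[\nabla g(\sigma x+\mu\xi)\,\xi^\top\bigr],
$$
and bounds the higher derivatives in the same way. The coordinates of $\xi$ are orthonormal in $L^2$, so Bessel's inequality gives $\|\nabla^2h\|\leq L/\mu$.

\emph{(ii)} These formulas give $\mathcal Lh(x)=\frac\sigma\mu\E[\nabla g(\sigma x+\mu\xi)\cdot(\sigma\xi-\mu x)]$. When $x\sim\gamma_d$, the vectors $\sigma x+\mu\xi$ and $\sigma\xi-\mu x$ are independent standard Gaussians. Apply Jensen's inequality in $\xi$, and then condition on the first vector.

\emph{(iii)} By uniform approximation we may assume that $g$ is smooth. Let $X\sim\gamma_d$, $X_t=X\cos t+\xi\sin t$, and $\alpha=\arcsin\mu\leq2\mu$. For each $t$, the vectors $X_t$ and $\dot X_t$ are independent standard Gaussians. Put
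$$
S=\int_0^\alpha|\nabla g(X_t)\cdot\dot X_t|\,dt.
$$
Then $|h(X)-g(X)|\leq\E[S\mid X]$, and $g(X_t)\leq g(X)+S$ for $t\in[0,\alpha]$. For $\lambda\geq0$, Jensen's inequality in $t$ gives
$$
e^{-g(X)}e^{\lambda S}=e^{-g(X)-S}e^{(\lambda+1)S}
\leq\frac1\alpha\int_0^\alpha e^{-g(X_t)}e^{(\lambda+1)\alpha|\nabla g(X_t)\cdot\dot X_t|}dt.
$$
Take expectations, conditioning on $X_t$, to obtain
$$
\int e^{\lambda|h-g|}d\pi_g\leq2e^{2(\lambda+1)^2\mu^2L^2}.
$$
The case $\lambda=1$ is the first claim. For the second, the cases $\lambda=1,2$ and Jensen's inequality give
$$
\int e^{|h-g|}d\pi_h=\frac{\int e^{|h-g|}e^{g-h}d\pi_g}{\int e^{g-h}d\pi_g}
\leq\int e^{2|h-g|}d\pi_g\int e^{|h-g|}d\pi_g\leq4e^{26\mu^2L^2}.\eqno\square
$$

\subsection{Proof of Lemma~\ref{lem:resample}}\label{app:resample}

The density $w$ of $\pi_g(\cdot\mid S)$ with respect to $\pi_h$ is proportional to $e^{h-g}\mathbf1_S$. By Lemma~\ref{lem:anchor}(iii),
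$$
\int w^2d\pi_h\leq4\int e^{h-g}d\pi_g\int e^{g-h}d\pi_g\leq C.
$$
From the samples $X_1,\dots,X_N$, select $X_i$ with probability proportional to $w(X_i)$, and select arbitrarily if all weights vanish. Let $\bar w=N^{-1}\sum_iw(X_i)$. Given the samples, the probability of selecting a point of a set $B$ differs from $N^{-1}\sum_iw(X_i)\mathbf1_B(X_i)$ by at most $|1-\bar w|$. The latter average has mean $\pi_g(B\mid S)$. Thus the total variation error is at most $\E|1-\bar w|\leq CN^{-1/2}$.

By the Gaussian Poincar\'e inequality,
\begin{equation}\label{eq:MC}
\operatorname{Var}g\bigl(\sqrt{1-\mu^2}\,x+\mu\xi\bigr)\leq\mu^2L^2\leq1\qquad\text{for every }x.
\end{equation}
Hence, by Chebyshev's inequality, one round of $\delta^{-C}$ values estimates all of the numbers $(h-g)(X_i)$ to accuracy $\delta/10$, except with probability $\delta/4$. Such errors change the selection law by at most $e^{\delta/5}-1\leq\delta/4$. Taking $N=\lceil C\delta^{-2}\rceil$ completes the proof.\qed

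\subsection{Proof of Theorem~\ref{thm:reduce}}\label{app:reduce}

Along any line of unit speed in $\R^T$, the map $\omega$ satisfies
\begin{equation}\label{eq:omega}
\|\dot\omega\|\leq2/\sqrt T,\qquad\|\ddot\omega\|\leq C/T.
\end{equation}
By the choice of $C_A$, we may assume that $T\geq L^4$ and that $T$ is large in terms of $A$.

\emph{Step 1: the law of the output.} Add a constant to $h$ so that $\int e^{-h}d\gamma_d=1$. Reweight the law of the independent pair $(\Xi,y)$, with $y\sim\gamma_T$, by $e^{-\tilde h(y)}$. This is a probability measure, under which $\Xi\omega(y)$ has law $\pi_h$, and $y$ has conditional law $\pi_{\tilde h}$ given $\Xi$. It differs from the law of $(\Xi,Y)$ only in that $\Xi$ is reweighted by $Z=\int e^{-\tilde h}d\gamma_T$. The distance in (i) is therefore at most $\frac12\E|Z-1|$.

For standard Gaussian vectors $X,X'$ with cross covariance $qI_d$, let $\Theta(q)=\E e^{-h(X)-h(X')}$. Gaussian interpolation gives
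$$
\Theta'(q)=\E\bigl[\nabla h(X)\cdot\nabla h(X')\,e^{-h(X)-h(X')}\bigr].
$$
Thus $|\Theta'|\leq L^2\Theta$ and $\Theta(q)\leq e^{L^2|q|}$. Now take $q=\omega(y)\cdot\omega(y')$, with $y,y'$ independent and of law $\gamma_T$. By \eqref{eq:omega}, $q$ is a $C/\sqrt T$-Lipschitz function of $(y,y')$. By symmetry its mean satisfies
$$
\E q=\|\E\omega(y)\|^2\leq\E(1-\|y\|^2/T)^2=2/T.
$$
Gaussian concentration gives $\E e^{\sqrt T|q|}\leq C$. Since $L^2\leq\sqrt T$, convexity yields
$$
\E Z^2=\E\Theta(q)\leq\E e^{L^2|q|}\leq1+CL^2/\sqrt T.
$$
As $\E Z=1$, this proves (i).

\emph{Step 2: derivatives along a fixed curve.} Let $\omega(t)$ be a deterministic smooth curve in $\mathbb S^T$, and put $X=\Xi\omega$ and $H=\nabla^2h(X)$. We have $\dot\omega\perp\omega$ and $\ddot\omega=-\|\dot\omega\|^2\omega+\nu$, where $\nu\perp\omega$ and $\|\nu\|\leq\|\ddot\omega\|$. Hence $V=\Xi\dot\omega$ and $\Xi\nu$ are independent of $X$. The function $u(t)=h(\Xi\omega(t))$ satisfies
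\begin{equation}\label{eq:second}
\dot u=\nabla h(X)\cdot V,\qquad
\ddot u=\bigl(V^\top HV-\|\dot\omega\|^2\tr H\bigr)+\|\dot\omega\|^2\mathcal Lh(X)+\nabla h(X)\cdot\Xi\nu.
\end{equation}
This grouping cancels the two terms that can grow with $d$, namely $\tr H$ and $X\cdot\nabla h(X)$.

By convexity, the eigenvalues $s_i$ of $H$ are nonnegative. So for fixed $H$ and every $\lambda\geq0$,
$$
\log\E e^{-\lambda(\xi^\top H\xi-\tr H)}
=\sum_i\Bigl(\lambda s_i-\tfrac12\log(1+2\lambda s_i)\Bigr)\leq\lambda^2\|H\|^2\leq\lambda^2L^4.
$$
This controls the first term of $\ddot u$ after conditioning on $X$. Lemma~\ref{lem:anchor}(ii) controls the second, and the third is conditionally Gaussian. H\"older's inequality gives, for $\lambda\geq0$,
\begin{equation}\label{eq:mgf}
\E e^{\pm\lambda\dot u}\leq e^{\lambda^2L^2\|\dot\omega\|^2/2},\qquad
\E e^{-\lambda\ddot u}\leq e^{C\lambda^2L^4(\|\dot\omega\|^4+\|\ddot\omega\|^2)}.
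\end{equation}

\emph{Step 3: uniform bounds.} Set
$$
s=T^{-A-2},\qquad\eta=T^{-3A-10},\qquad\tau=\eta^4T^{-8}.
$$
Integrate the first bound of \eqref{eq:mgf} along great circles, using Jensen's inequality. It shows that the increments of $\omega\mapsto h(\Xi\omega)$ are subgaussian for the metric $CL\|\omega-\omega'\|$. Dudley's bound \cite[Corollary 2.2.8]{VW} gives, for $0<t\leq2$,
$$
\E\sup_{\|\omega-\omega'\|\leq t}|h(\Xi\omega)-h(\Xi\omega')|
\leq CL\int_0^t\sqrt{T\log(5/v)}\,dv\leq CT\sqrt t.
$$
Outside an event of probability $C/T$, this supremum is at most $T^2$ for $t=2$, and at most $T^2\sqrt\tau=\eta^2T^{-2}$ for $t=\tau$.

For $y\in\R^T$ and a unit vector $w$, put
$$
D_1=\frac{\tilde h(y+\eta w)-\tilde h(y)}\eta,\qquad
D_2=\frac{\tilde h(y+\eta w)-2\tilde h(y)+\tilde h(y-\eta w)}{\eta^2}.
$$
These are averages of $\dot u$ and $\ddot u$ along the curve $t\mapsto\omega(y+tw)$. By \eqref{eq:omega}, \eqref{eq:mgf}, Jensen's inequality and the Chernoff bound, for $x>0$,
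$$
\Prob\bigl(|D_1|>CL\sqrt{x/T}\ \text{ or }\ D_2<-CL^2\sqrt x/T\bigr)\leq3e^{-x}.
$$
The triples $(\omega(y-\eta w),\omega(y),\omega(y+\eta w))$ form a subset of $(\mathbb S^T)^3$. It contains a $\tau$-net, for the maximum of the three distances, of size at most $(3/\tau)^{3T+3}$. Take a union bound over this net with $x=CAT\log T$. Passing from a net point to an arbitrary triple changes $D_1$ and $D_2$ by at most $4T^{-2}$. So, with probability at least $1-C/T$ and for some $C_A'\geq1$ depending only on $A$,
\begin{equation}\label{eq:uniform}
|D_1|\leq C_A'L\sqrt{\log T},\qquad
D_2\geq-C_A'L^2\sqrt{\frac{\log T}T}\qquad\text{for all }y,w.
\end{equation}
Take $C_A\geq16(C_A')^2$. Then $D_2\geq-1/4$ and $|D_1|\leq T$.

\emph{Step 4: construction of $f$.} Let $f(y)=\E_\xi\tilde h(y+s\xi)$. It inherits \eqref{eq:uniform}. The oscillation of $\tilde h$ is at most $T^2$, so the second and third derivatives of $f$ along unit vectors are at most $CT^2s^{-3}$ in absolute value. Its first two derivatives along $w$ thus differ from its difference quotients by at most $C\eta T^2s^{-3}=CT^{-2}$. Hence $f\in\G_T(C_AL\sqrt{\log T})$.

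Any two points $y,y'$ can be joined by steps of length exactly $\eta$, with total length at most $\|y-y'\|+2\eta$. Since $|D_1|\leq T$, we obtain $|f-\tilde h|\leq T(s\sqrt T+2\eta)\leq T^{-A}$.\qed

\subsection{Proof of Proposition~\ref{prop:lift}}\label{app:lift}

Write $\approx$ for equality up to an error at most $Ce^{-cb^2}$. Such errors absorb any factor $e^{Cb}$. Let $G(z)=e^{-\pi\|z\|^2}$ on $\R^2$, and define $\Gamma$ by $\Gamma(z-w)=\ee(z)\cdot\ee(w)$. Poisson summation gives
\begin{equation}\label{eq:poisson}
\Gamma(z)\approx\sum_{j\in\mathbb Z^2}G(z+\ell j)
\end{equation}
uniformly in $z$, and the same holds for gradients. In particular, $\Gamma\approx G$ and $\nabla\Gamma\approx\nabla G$ on $\{\|z\|\leq\ell/2\}$. Translations act on the features by rotations: $\ee(z+w)=O_w\ee(z)$, where $O_w=\exp(w_1\Omega_1+w_2\Omega_2)$ and the matrices $\Omega_i$ are antisymmetric.

\emph{Step 1: a localized linear response.} Let $H$ be a measurable field of symmetric $d\times d$ matrices on $\R^2$ with $-\frac12I\preceq H\preceq e^bI$. We claim that for $z\in\R^2$ and $v\in\R^d$ there are a function $\rho$ and a vector measure $\psi$ with
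\begin{equation}\label{eq:response}
\rho=G*\psi,\qquad\psi=v\delta_z-H\rho\,dw,\qquad
\int e^{\|w-z\|/(2b)}\bigl(\|\rho\|\,dw+d|\psi|\bigr)\leq e^{Cb}\|v\|.
\end{equation}
We use exponential weights as in \cite{CT}, and may take $z=0$. Put $H_+=H+\frac12I$ and $G_+=\sum_{j\geq1}2^{1-j}G^{*j}$, so that $G_+-\frac12G*G_+=G$. For $\|\vartheta\|\leq1/b$, the Fourier transform of $e^{\vartheta\cdot w}G_+(w)$ is
$$
\frac{\lambda(k)}{1-\lambda(k)/2},\qquad
\lambda(k)=\exp\Bigl(\frac{\|\vartheta\|^2}{4\pi}-\pi\|k\|^2-i\vartheta\cdot k\Bigr).
$$
Its modulus is at most $4e^{-\pi\|k\|^2}$. Its real part has the sign of $\cos(\vartheta\cdot k)-|\lambda(k)|/2$, which is positive for $\|k\|\leq b/2$. The real part is therefore at least $-4e^{-\pi b^2/4}$ everywhere.

Let $\chi(w)=\sum_\vartheta e^{2\vartheta\cdot w}$, summed over $\vartheta=(\pm1/b,0),(0,\pm1/b)$. By Plancherel's theorem, $\|G_+\|_{L^2(\chi)}\leq C$, convolution with $G_+$ has norm at most $4$ on $L^2(\chi)$, and its quadratic form there is at least $-4e^{-\pi b^2/4}$ times the squared norm. Since $0\preceq H_+\preceq2e^bI$, the left side of
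$$
p+H_+^{1/2}\,G_+*(H_+^{1/2}p)=H_+^{1/2}G_+v
$$
is coercive with constant $1/2$. The Lax--Milgram theorem gives a solution $p\in L^2(\chi)$. Put $\rho=G_+v-G_+*(H_+^{1/2}p)$. Then $\|\rho\|_{L^2(\chi)}\leq Ce^b\|v\|$ and $p=H_+^{1/2}\rho$, so $\rho=G_+*(v\delta_0-H_+\rho)$. Applying $I-\frac12G*$ to this equation gives $\rho=G*(v\delta_0-H\rho)$. Since $\chi(w)\geq e^{\sqrt2\|w\|/b}$, the Cauchy--Schwarz inequality proves \eqref{eq:response}.

\emph{Step 2: two deterministic identities.} Now let $H$ be $\ell$-periodic. Let $B_H$ be the inverse of the symmetric operator
\begin{equation}\label{eq:hess}
a\mapsto a+\int_\Tor\ee(w)\bigl(H(w)\phi_a(w)\bigr)^\top dw,
\end{equation}
and put $r_H(z,v)=B_H(\ee(z)v^\top)$. By \eqref{eq:phi}, the operator norm of $B_H$ is at most $2$. In this step, $v$ and $v'$ have norm at most $2e^b$.

For $a=\int_{\R^2}\ee(w)\psi(dw)^\top$, equation \eqref{eq:poisson} gives $\phi_a\approx\sum_j\rho(\cdot+\ell j)$. Unfolding the integral in \eqref{eq:hess}, we see that the image of $a$ is $\approx a+\int_{\R^2}\ee\,(H\rho)^\top=\ee(z)v^\top$. Hence
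\begin{equation}\label{eq:r}
r_H(z,v)\approx\int_{\R^2}\ee(w)\psi(dw)^\top.
\end{equation}
By \eqref{eq:response}, the masses of $\psi$ and $\rho$ at distance more than $\ell/16$ from $z$ are $\approx0$. Also $\Gamma(w)\approx0$ for $\ell/8\leq\|w\|\leq\ell/2$. So, for any two such fields $H,H'$,
\begin{equation}\label{eq:far}
\langle r_H(0,v),r_{H'}(z,v')\rangle\approx0\qquad\text{if }\|z\|=\ell/4.
\end{equation}

Next let $\|z\|\leq\ell/4$. For the same $H$, let $(\rho,\psi)$ and $(\rho',\psi')$ correspond to $(0,v)$ and $(z,v')$. By \eqref{eq:r} and localization,
\begin{align*}
\langle r_H(0,v),\Omega_ir_H(z,v')\rangle
&\approx\iint\partial_iG(w'-w)\,\psi(dw)\cdot\psi'(dw')\\
&=-2\pi\Bigl(\int w_i\,\rho\cdot d\psi'-\int w_i\,\rho'\cdot d\psi\Bigr)
=-2\pi z_i\,\rho(z)\cdot v'.
\end{align*}
In the last equality, the two terms $\int w_i\,\rho\cdot H\rho'$ cancel. Because $\int G=1$, we have $\int\rho=\psi(\R^2)$, that is, $\int(I+H)\rho=v$. For a unit vector $\theta$, it follows that
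\begin{equation}\label{eq:ward}
-\int_{\|z\|\leq\ell/4}\sum_{i=1}^2\frac{z_i}{2\pi\|z\|^2}
\bigl\langle r_H(0,v),\Omega_ir_H(z,(I+H(z))\theta)\bigr\rangle dz\approx v\cdot\theta.
\end{equation}

\emph{Step 3: an approximate Stein identity.} Write $\phi=\phi_{a_h}$, $H=\nabla^2h(\phi)$, and $V=h+\|\cdot\|^2/2$. The minimizer solves
\begin{equation}\label{eq:EL}
a_h+\int_\Tor\ee(w)\nabla h(\phi(w))^\top dw=\zeta,
\end{equation}
so its Jacobian in $\zeta$ is $B_H$. Replacing $\zeta$ by $O_w^\top\zeta$ replaces $\phi$ by $\phi(\cdot+w)$. In particular, $\phi$ is stationary.

Let $F$ be smooth and bounded, with $\|\nabla F\|\leq1$. Regard $\mathsf F=F(\phi(0))$ and $\mathsf A_z=\theta\cdot\nabla V(\phi(z))$ as functions of $\zeta$. Their gradients are
$$
\nabla\mathsf F=r_H(0,\nabla F(\phi(0))),\qquad\nabla\mathsf A_z=r_H(z,(I+H(z))\theta).
$$
The row of \eqref{eq:EL} for the constant feature says that $\int_\Tor\nabla V(\phi)$ equals $\ell$ times the corresponding row of $\zeta$. By stationarity, $\E\mathsf A_z=0$.

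Put $\mathsf c(z)=\E[\mathsf A_z\mathsf F]$. With an independent copy $\zeta'$, the Gaussian covariance formula reads
$$
\mathsf c(z)=\int_0^1\E\bigl\langle\nabla\mathsf F(\zeta),\nabla\mathsf A_z(t\zeta+\sqrt{1-t^2}\,\zeta')\bigr\rangle dt.
$$
By \eqref{eq:far}, $\mathsf c\approx0$ on the circle $\|z\|=\ell/4$. Moreover, $\mathsf A_{z+w}(\zeta)=\mathsf A_z(O_w^\top\zeta)$, so $\partial_{z_i}\mathsf A_z=\langle\Omega_i\nabla\mathsf A_z,\zeta\rangle$. The vector field $\Omega_i\nabla\mathsf A_z$ has zero divergence because $\Omega_i$ is antisymmetric. Gaussian integration by parts therefore gives
$$
\partial_i\mathsf c(z)=\E\langle\nabla\mathsf F,\Omega_i\nabla\mathsf A_z\rangle.
$$
Integrate along rays from the origin to the circle, average over the angle, and use \eqref{eq:ward}:
\begin{equation}\label{eq:stein}
\E\bigl[\theta\cdot\nabla V(\phi(0))\,F(\phi(0))\bigr]=\mathsf c(0)
\approx-\int_{\|z\|\leq\ell/4}\frac{z\cdot\nabla\mathsf c(z)}{2\pi\|z\|^2}dz
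\approx\E\bigl[\theta\cdot\nabla F(\phi(0))\bigr].
\end{equation}

\emph{Step 4: total variation.} Let $s=e^{-3b}$ and $X=\phi(0)+s\xi$, and let $u$ be the density of $X$ with respect to $\pi_h$. Take a smooth compactly supported vector field $\Psi$ with $\|\Psi\|\leq1$. Each coordinate of $\E\Psi(\cdot+s\xi)$ has gradient of norm at most $1/s$. Apply \eqref{eq:stein} to these coordinates and sum. Since $\nabla V$ is $2e^b$-Lipschitz,
$$
\int\Psi\cdot\nabla u\,d\pi_h=\E\bigl[\nabla V(X)\cdot\Psi(X)-\operatorname{div}\Psi(X)\bigr]
\leq\frac{Cd}se^{-cb^2}+2e^bs\sqrt d\leq3e^{-3b/2}.
$$
Thus $\int\|\nabla u\|d\pi_h\leq3e^{-3b/2}$. As $\nabla^2V\succeq\frac12I$, the isoperimetric inequality of \cite{BL} gives $\int|u-1|d\pi_h\leq C\int\|\nabla u\|d\pi_h$. The proposition follows for large $b$.\qed

\subsection{Proof of Lemma~\ref{lem:ball}}\label{app:ball}

First suppose that the ball calls are exact. For the analysis, normalize so that $\min J=J(0)=0$. Let $\beta=(r/R)^{2/3}$ and $\lambda=2\beta^2$. Start with $x=v$ equal to the given point, and iterate
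$$
y=\frac{(1+\beta)x+\beta v}{1+2\beta},\qquad
x^+=\arg\min\Bigl(J+\frac{\|\cdot-y\|^2}{2\lambda}\Bigr),\qquad
v^+=\frac{v+\beta x^+-2\beta p}{1+\beta},
$$
where $p=(y-x^+)/\lambda=\nabla J(x^+)$. The energy $\mathcal E=J(x)+\|v\|^2/4$ starts at no more than $2R^2$. Put $w=(v+\beta x^+)/(1+\beta)$. Convexity and strong convexity give
\begin{align*}
(1+\beta)J(x^+)-J(x)&\leq\langle p,(1+\beta)x^+-x\rangle-\tfrac\beta4\|x^+\|^2,\\
\tfrac{1+\beta}4\|v^+\|^2&\leq\tfrac14\|v\|^2+\tfrac\beta4\|x^+\|^2-\beta\langle p,w\rangle+\beta^2\|p\|^2.
\end{align*}
Since $(1+\beta)x^+-x-\beta w=-\frac{1+2\beta}{1+\beta}\lambda p$, adding these yields
$$
(1+\beta)\mathcal E^+\leq\mathcal E-\beta^2\|p\|^2=\mathcal E-\frac{\|x^+-y\|^2}{4\beta^2}.
$$
After $k=\lceil Cb/\beta\rceil$ iterations, $\mathcal E\leq e^{-9b}$, which gives the required accuracy. The lengths $D=\|x^+-y\|$ satisfy $\sum D^2\leq8\beta^2R^2$. Hence $\sum D\leq C\sqrt{b\beta}\,R$.

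To compute $x^+$, write $\Phi=J+\|\cdot-y\|^2/(2\lambda)$ and make repeated ball calls. Start at $y$, and use each answer as the next center. An answer $\hat x\neq x^+$ from the center $\bar x$ satisfies $\nabla\Phi(\hat x)=t(\bar x-\hat x)$ for some $t>0$. Monotonicity of $\nabla\Phi$ gives $\langle\bar x-\hat x,\hat x-x^+\rangle\geq0$, so the distance to $x^+$ never increases. By convexity, each call multiplies $\Phi-\min\Phi$ by at most $(1-r/D)_+$. This gap is initially at most $e^{Cb}$, so after $Cb(1+D/r)$ calls the center is within $r/4$ of $x^+$. We stop at the first call that moves by at most $r/2$. The constraint is then inactive, and the answer is $x^+$. The total number of calls is at most
$$
Cb\Bigl(k+\frac1r\sum D\Bigr)\leq Cb^2(R/r)^{2/3}.
$$

Now allow errors $e^{-C_2b}$. While $\mathcal E\leq3R^2$, all points above have norm at most $e^{Cb}$. On this region $\mathcal E$, $\Phi$ and the update of $v$ are $e^{Cb}$-Lipschitz, with $C$ independent of $C_2$. Compare each step with the exact step from the current state. Each one step inequality acquires an additive error at most $e^{(C-C_2)b}$, and there are at most $e^{Cb}$ steps. For large $C_2$, induction shows that $\mathcal E\leq3R^2$ throughout and that the same bounds hold.\qed

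\subsection{Proof of Proposition~\ref{prop:low}}\label{app:low}

Let $b=\lceil C_0\log W\rceil$, with $C_0$ a large absolute constant. For $0\leq j\leq j_*:=\lceil\log_2L\rceil$, put
$$
\mu_j=2^{-j},\qquad h_j=M_{\mu_j}g,\qquad J_j=J_{h_j},\qquad a_j=a_{h_j},
$$
all with the same $\zeta$. We have $\mu_jL\geq1/2$ and $\|\nabla^2h_j\|\leq2L^2\leq e^b-1$, so Proposition~\ref{prop:lift} applies to each $h_j$. Since $h_0$ is constant, $a_0=\zeta$ is known.

\emph{Step 1: consecutive anchors have nearby minimizers.} Fix $j\geq1$ and let $D=|h_j-h_{j-1}|$. Since $J_{j-1}(a_{j-1})\leq J_{j-1}(a_j)$,
\begin{equation}\label{eq:gap}
J_j(a_{j-1})-J_j(a_j)\leq\sum_{i\in\{j-1,j\}}\int_\Tor D(\phi_{a_i}(z))\,dz.
\end{equation}
We have $h_{j-1}=M_\mu h_j$, where $1-\mu^2=(1-\mu_{j-1}^2)/(1-\mu_j^2)$, so that $\mu\leq2\mu_j$. Put $t=104\mu_j^2L^2+b+1$. Lemma~\ref{lem:anchor}(iii) gives $\pi_{h_i}(D>t-1)\leq4e^{-b}$ for both values of $i$. Let $Y=\phi_{a_i}(0)$. As $D$ is $2L$-Lipschitz, Proposition~\ref{prop:lift} gives
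$$
\Prob(D(Y)>t)\leq5e^{-b}+\Prob\bigl(2Le^{-3b}\|\xi\|>1\bigr)\leq6e^{-b}.
$$
By \eqref{eq:phi} and \eqref{eq:EL}, $\|a_i-\zeta\|\leq L\ell$. Also $D(x)\leq L(\|x\|+\sqrt d)$. Hence $(\E D(Y)^2)^{1/2}\leq CW^2\ell$, and
$$
\E(D(Y)-t)_+\leq CW^2\ell e^{-b/2}.
$$
By stationarity and Markov's inequality, each integral in \eqref{eq:gap} is at most $\ell^2(t+1)$, except with probability $CW^2\ell e^{-b/2}$. Consequently, except with probability $e^{-b/3}$,
\begin{equation}\label{eq:Rj}
J_j(a_{j-1})-\min J_j+1\leq R_j^2\quad\text{for all }1\leq j\leq j_*,\qquad R_j:=Cb^{7/2}\mu_jL.
\end{equation}

\emph{Step 2: a ball call costs one round.} We reweight Gaussian samples, as in \cite{BJLLS,ReSQue}. Let $\mu=\mu_j$, $\sigma=\sqrt{1-\mu^2}$, and $r_j=\mu/2$, and fix a center $\bar a$. Draw $z$ uniformly from $\Tor$, draw $\xi$, and use two queries to obtain
$$
\Delta=g(\sigma\phi_{\bar a}(z)+\mu\xi)-g(\sigma\phi_{\bar a}(z)).
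$$
For $\|a-\bar a\|\leq r_j$, the vector $u=\sigma\phi_{a-\bar a}(z)/\mu$ has norm at most $1$ by \eqref{eq:phi}. A Gaussian change of variables shows that
$$
a-\zeta+\frac{\ell^2\sigma}\mu\,\Delta\,e^{u\cdot\xi-\|u\|^2/2}\,\ee(z)(\xi-u)^\top
$$
has mean $\nabla J_j(a)$. Since $|\Delta|\leq L\mu\|\xi\|$, its total variance is at most $C\ell^4L^2d^2$. Oracle errors change it by at most $C\ell^2L\sqrt d\,W^{-A_0}$ in expected norm.

The query points do not depend on $a$. We can therefore collect $e^{Cb}$ such pairs in one round, and then run projected gradient descent on the ball, using a fresh group of pairs at each step. The objective $J_j+\|\cdot-y\|^2/(2\lambda)$ is $\frac12$-strongly convex and has $e^{4b}$-Lipschitz gradient. With stepsize $e^{-4b}$, the expected distance to its constrained minimizer after $k$ steps is at most
$$
(1-e^{-4b}/2)^k\,r_j+2\,(\text{largest expected norm of a gradient error}).
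$$
Take $k$ and the group size to be large fixed powers of $e^b$, and then take $A_0$ large. By Markov's inequality, this implements a ball call with failure probability at most $e^{-3b}$, using $W^C$ queries and operations.

\emph{Step 3: the sampler.} For $j=1,\dots,j_*$, apply Lemma~\ref{lem:ball} to $J_j$ with $r=r_j$ and $R=R_j$, starting from the computed approximation of $a_{j-1}$. That point is within $e^{-4b}$ of $a_{j-1}$, and $\|\nabla J_j(a_{j-1})\|\leq2L\ell$. So \eqref{eq:Rj} supplies the required initial gap. The number of rounds is at most
$$
j_*\cdot Cb^2(b^{7/2}L)^{2/3}\leq Cb^{16/3}L^{2/3}.
$$
We stop with an arbitrary output if this budget is exceeded. Otherwise we output $\phi_{\hat a}(0)+e^{-3b}\xi$, where $\hat a$ is the final approximation.

When $\|\hat a-a_{j_*}\|\leq e^{-4b}$, replacing $\hat a$ by $a_{j_*}$ changes the conditional law of the output by at most $Ce^{-b}$. By Proposition~\ref{prop:lift}, the output law is within $e^{-b/4}$ of $\pi_{h_{j_*}}$. Run $\lceil C\delta^{-2}\rceil$ independent copies simultaneously, and apply Lemma~\ref{lem:resample} with $S=\R^d$ and accuracy $\delta/2$. This is allowed since $\mu_{j_*}\leq1/L$. The total error is at most $C\delta^{-2}e^{-b/4}+\delta/2\leq\delta$.\qed

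\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

Put $\bar g=g+2P\dist(\cdot,\C)$. If $P>0$, then \eqref{eq:P} gives
$$
\int e^{-U-2P\dist(\cdot,\C)}
=\int_0^\infty2Pe^{-2Pt}\int_{\dist(\cdot,\C)\leq t}e^{-U}\,dt\leq2\int_\C e^{-U}.
$$
If $P=0$, then $\C=\R^d$. Change variables to $\sqrt m\,(x-x_0)$. Then $\bar g$ is convex and $L$-Lipschitz with $L=2\sqrt Q$, and
$$
\pi_{\bar g}(\C)\geq\tfrac12,\qquad\pi_\star=\pi_{\bar g}(\cdot\mid\C).
$$
Let $h=M_{1/L}\bar g$. By Lemma~\ref{lem:resample}, it suffices to generate $\lceil C\ep^{-2}\rceil$ independent samples simultaneously, each with law within $C\delta$ of $\pi_h$, where $\delta=c\ep^3$ and $c$ is small.

To generate one, let $A=3A_0+1$ and $T=\lceil C_1(L/\delta)^5\rceil$, with $C_1$ large, and draw $\Xi$. Theorem~\ref{thm:reduce} applies. Except with probability $\delta$, there is $f\in\G_T(L')$ with
$$
L'=C_AL\sqrt{\log T}\leq T,\qquad\sup|f-\tilde h|\leq T^{-A}.
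$$
In particular, $\TV(\pi_f,\pi_{\tilde h})\leq\delta$.

Run the algorithm of Proposition~\ref{prop:low} for $f$ in dimension $T$. Its parameter $W=TL'/\delta$ is at most $T^3$. Answer a query at $y$ by averaging $T^C$ independent values
$$
\bar g\bigl(\sqrt{1-L^{-2}}\;\Xi\omega(y)+\xi/L\bigr).
$$
Each value has mean $\tilde h(y)$ and, by \eqref{eq:MC}, variance at most $1$. So all answers are within $T^{-A}$ of $\tilde h$, except with probability $\delta$. On this event the run agrees with one in which the answers are clipped to that range. Clipped answers are within $2T^{-A}\leq W^{-A_0}$ of $f$, as the proposition requires.

Let $Y$ be the result, and return $\Xi\omega(Y)$. By Theorem~\ref{thm:reduce}(i), its law is within $C\delta$ of $\pi_h$. Each round for $f$ takes one round of queries to $g$ and $\dist(\cdot,\C)$. The number of rounds is therefore at most
$$
C\bigl(L\sqrt{\log T}\bigr)^{2/3}\log^{16/3}T\leq CQ^{1/3}\log^6(Q/\ep).
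$$
There are at most $T^C$ queries in total, and forming a query point takes $\mathcal O(dT)$ operations.\qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\emph{(i)} We use \cite[Theorem 1]{BJLLS}, with failure probability $1/4$. It states the following. Suppose that
\begin{equation}\label{eq:BJLLS}
k\log k\,\sqrt{\frac{(12+4\log_{d_0}(4N))\log d_0}{d_0}}\leq\frac14.
\end{equation}
Then there is a random convex function $f$ on the unit ball of $\R^{d_0}$ such that, for every algorithm making $k$ rounds of $N$ value and subgradient queries in the ball, with probability at least $3/4$ all queried points satisfy $f-\min f\geq1/(4\sqrt k)$. This function is a maximum of affine functions with slopes of norm at most $4$, so it is $4$-Lipschitz.

Take $k=\lceil Q^{1/3}/\log^2Q\rceil+1$, $d_0=\lceil k^2\log^4k\rceil$, and $N=\lceil Q^A\rceil+1$. For large $Q$, condition \eqref{eq:BJLLS} holds and $d_0\leq d$. Appending independent Gaussian coordinates shows that it suffices to treat dimension $d_0$.

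Using one extra query in the first round, normalize $f(0)=0$. Extend $f$ by
$$
\tilde f(x)=tf(x/t)+8(t-1),\qquad t=\max\{1,\|x\|\}.
$$
The right side is jointly convex in $(x,t)$ on $\{t\geq\max(1,\|x\|)\}$, and its slope in $t$ lies in $[0,16]$. Hence $\tilde f$ is its partial minimum in $t$, and is convex and $20$-Lipschitz. Also $\tilde f(x)\geq f(x/t)$. One query to $f$ at $x/t$ gives the value and a subgradient of $\tilde f$ at $x$.

Let $m=d_0$, $x_0=0$, and $g=\beta\tilde f$, where $\beta=24d_0\sqrt k$. Then $2+K^2/m=2+480^2d_0k\leq Q$ for large $Q$. Let $x_*$ minimize $f$ on the ball. Convexity and integration by parts give
$$
\int(U-U(x_*))\,d\pi_\star\leq\int\nabla U\cdot(x-x_*)\,d\pi_\star=d_0.
$$
Therefore $\int(\tilde f-\min f)\,d\pi_\star\leq3d_0/(2\beta)$, and Markov's inequality gives
$$
\pi_\star\bigl(\tilde f-\min f\geq1/(4\sqrt k)\bigr)\leq1/4.
$$
Suppose the sampler used at most $k-1$ rounds. Project its output onto the unit ball and query that point in round $k$. With probability at least $1/2$, it satisfies $f-\min f<1/(4\sqrt k)$. This contradicts the cited theorem.

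\emph{(ii)} Take $m=1$, $x_0=0$, $K^2=Q-2$, and $g(x)=-Kv\cdot x$, with $v$ uniform on the unit sphere. The target is $\mathcal N(Kv,I_d)$. Suppose the algorithm makes at most $N$ queries. We may assume $N\leq d/2$, and that the queries are exactly $N$ adaptively chosen orthonormal vectors.

Let $\Pi$ be the projection onto their span. By rotation invariance, $\E\|\Pi v\|^2=N/d$. Given the answers and the algorithm's randomness, $v-\Pi v$ is uniform on a sphere in the orthogonal complement. So the output $X$ satisfies
$$
\E\bigl[(v\cdot X)^2\mathbf1_{\{\|X\|\leq3\sqrt d\}}\bigr]
\leq9d\Bigl(\frac Nd+\frac1{d-N}\Bigr)\leq9N+18.
$$
For large $Q$, the target gives probability at least $3/4$ to $\{v\cdot x\geq K/2,\ \|x\|\leq3\sqrt d\}$. The output therefore lies in this set with probability at least $1/2$, and $K^2/8\leq9N+18$. Hence $N\geq Q/100$.\qed

\end{document}
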